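# One Inequality and One Identity: Variance Reduction with ES-Active Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Choromanski, Pacchiano, Parker-Holder and Tang on the blackbox optimization algorithm ASEBO. The theorem determines the variance of a gradient estimator that samples from a subspace or its orthogonal complement, optimizes the sampling probability, and compares the result with isotropic sampling. Our proof uses one application of the Cauchy–Schwarz inequality and one completed square. It gives all three estimates under the original hypotheses, with a smaller error, and makes the comparison two-sided. The printed theorem also asserts that a certain slack is always nonnegative, and we show that this assertion is false. In a separate argument, we repair the accompanying regret bound.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a function accessible only through its values. Evolution strategy (ES) methods estimate $\nabla F$ from finite differences along Gaussian directions [8]. One isotropic direction gives variance about $(d+1)\|\nabla F\|^2$. ASEBO [2] tries to lower this cost by maintaining an *ES-active subspace* and drawing each direction either from that subspace or from its orthogonal complement. Its main guarantee, Theorem 3.2 of [2], quantifies the gain.

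Several related calculations are known. Maheswaranathan et al. [6] compute the variance of a different subspace estimator, treating the quadratic Taylor expansion as exact. Upper bounds that include the Taylor remainder appear in [1, 3], and in [9] for an estimator with a control variate. The square-root rule for optimal probabilities is standard in importance sampling [11]. We use this rule and the usual Gaussian fourth-moment formula, and claim neither as new. The only earlier proof of the ASEBO theorem that we know is the original one.

**The new proof versus the original:** The proof in [2] passes through six estimates: the bias, the squared mean and the variance, each for two estimators. It expands the squares and tracks the resulting remainder terms. We replace all six by one use of the textbook identity
$$\operatorname{Var}Z-\operatorname{Var}Y=\operatorname{Cov}(Z-Y,Z+Y),$$
where $Y$ is the linearization of the estimator $Z$. Smoothness bounds $Z-Y$, and the Lipschitz condition bounds $Z+Y$. Neither the mean nor the second moment of $Z$ has to be estimated. A single completed square, evaluated at two points, then gives both the optimum and the comparison with the baseline.

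The entire proof of the main theorem is in Appendices A.1 and A.2. It uses no result from [2].

## 2 Sampling from ES-Active Subspaces

### 2.1 Preliminaries

Fix $\theta\in\mathbb R^d$ and $\sigma>0$, and write
$$a=\nabla F(\theta),\qquad v(g)=\frac{F(\theta+\sigma g)-F(\theta-\sigma g)}{2\sigma}.$$
For random vectors, put $\operatorname{Cov}(X,X')=\mathbb E\langle X-\mathbb EX,X'-\mathbb EX'\rangle$ and $\operatorname{Var}X=\operatorname{Cov}(X,X)$.

### 2.2 The estimators

Let $\mathbb R^d=\bigoplus_i\mathcal L_i$ be an orthogonal decomposition into subspaces of dimensions $d_i\ge1$. Let $a_i$ and $G_i$ be the projections onto $\mathcal L_i$ of $a$ and of $G\sim\mathcal N(0,\mathbf I_d)$. Set
$$s_i=\|a_i\|^2,\qquad A_i=(d_i+2)s_i .$$
Let $p$ be a probability vector with smallest entry $p_{\min}>0$. Draw an index $I\sim p$ independently of $G$, and define
$$g=G_I,\qquad Z=\frac{v(g)\,g}{p_I}.$$

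With one subspace, $Z$ is the baseline antithetic estimator. We call its variance $\mathrm{Var}_{\rm base}$.

With two subspaces, the ES-active subspace $\mathcal L_1$ and its complement $\mathcal L_2$, we have $Z=(\mathbb E[gg^\top])^{-1}v(g)g$. This is the ASEBO estimator analyzed in [2]. We call its variance $V(p)$.

## 3 Theoretical Results

We work throughout under the two assumptions of [2].

**Assumption 1.** $F$ is $L$-Lipschitz.

**Assumption 2.** With $H$ the Hessian at $\theta$, every $g\in\mathbb R^d$ satisfies
$$\Big|F(\theta+\sigma g)-F(\theta)-\sigma\langle a,g\rangle-\tfrac{\sigma^2}{2}g^\top Hg\Big|\le\tfrac{\tau\sigma^3}{6}\|g\|^3 .$$

One lemma covers both estimators.

**Lemma 3.1.** *Let $\Gamma(p)=\sum_iA_i/p_i-\|a\|^2$. For any number of subspaces,*
$$|\operatorname{Var}Z-\Gamma(p)|\le\frac{6L\tau\sigma^2d^3}{p_{\min}}.$$

### 3.1 Variance reduction via hybrid sampling

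From now on there are two subspaces. For a precision $\epsilon>0$, the condition on $\sigma$ in [2] is
$$\sigma<\frac1{35}\sqrt{\frac{\epsilon\,p_{\min}}{\tau d^3\max(L,1)}}.\tag{1}$$
Define
$$\Delta=\big(\sqrt{A_1}+\sqrt{A_2}\big)^2-\|a\|^2,\qquad
\lambda=\Big(\sqrt{s_1(d_2+2)}-\sqrt{s_2(d_1+2)}\Big)^2-2\|a\|^2 .$$

**Theorem 3.2 (main theorem; [2, Theorem 3.2]).**

1. *If (1) holds at $p$, then $|V(p)-\Gamma(p)|\le\epsilon$.*
2. *For $s_1,s_2>0$, the minimizer of $\Gamma$ is $p_i^*=\sqrt{A_i}/(\sqrt{A_1}+\sqrt{A_2})$. If (1) holds at $p^*$, then $\mathrm{Var}_{\rm opt}:=V(p^*)$ satisfies $|\mathrm{Var}_{\rm opt}-\Delta|\le\epsilon$.*
3. *Under the same conditions, $|\mathrm{Var}_{\rm opt}-\mathrm{Var}_{\rm base}+\lambda|\le\epsilon$. In particular,*
$$\mathrm{Var}_{\rm opt}\le\mathrm{Var}_{\rm base}+\epsilon-\lambda .$$

*All three conclusions remain true with $\epsilon/100$ in place of $\epsilon$.*

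As in the appendix of [2], condition (1) is imposed at the probability being used. The requirement $s_1,s_2>0$ loses nothing: otherwise $p^*$ is undefined or has a zero entry, and no $\sigma>0$ satisfies (1) there.

The printed theorem adds that $\lambda\ge0$ always. Section 4.1 refutes this. The appendix of [2] does not prove it either, but takes it as a hypothesis.

### 3.2 Adaptive mirror descent

This subsection is not needed for the main theorem. Algorithm 2 of [2] learns $p$ by exponential weights. Fix $0<\beta<1/2$ and put $\kappa=1-2\beta$. In log-odds coordinates, the algorithm starts from $x=0$ and performs the following steps in rounds $l=1,\dots,C$.

1. Set $q_1=1/(1+e^{-x})$, $q_2=1-q_1$ and $p_i=\beta+\kappa q_i$. Record $p^l=p$.
2. Draw a fresh pair $(I,g)$ as in Section 2.2.
3. Add $h=\pm\alpha\kappa(d_I+2)v(g)^2/p_I^3$ to $x$, with the plus sign exactly when $I=1$.

**Theorem 3.3 (compare [2, Theorem 3.3]).** *Let $a\ne0$, and set*
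$$\alpha=\frac{2\beta^2}{\sqrt{C(A_1^2+A_2^2)}},\qquad\epsilon=\frac{\beta^3}{2C(d+1)}.$$
*Suppose that (1) holds at some $p$. Then, for every positive probability vector $p^\circ$,*
$$R:=\frac1C\,\mathbb E\sum_{l=1}^C\Gamma(p^l)-\min_{p:\,p_{\min}\ge\beta}\Gamma(p)\ \le\ \frac{V(p^\circ)}{\beta^2\sqrt C}+\frac1C .$$

Taking $p^\circ=p^*$ gives the bound stated in [2]. We have made two corrections to its setup, and do not claim the uncorrected statement.

- The printed step size omits the square on $d_2+2$. We restore it, since it is present in the estimate from which that step size is derived.
- We start from uniform weights. An arbitrary start cannot be allowed (Section 4.2).

Bandit methods for learning sampling probabilities appear earlier in [7, 10]. The update in [10] has the same form as the one above.

## 4 Examples

Linear functions satisfy both assumptions, with any $\tau>0$. For them, Lemma 3.1 gives $V=\Gamma$ and $\mathrm{Var}_{\rm base}=(d+1)\|a\|^2$ exactly.

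### 4.1 The slack can be negative

Take $F(\theta)=\theta_1+\theta_2$ on $\mathbb R^2$, with the coordinate axes as subspaces. Then
$$\mathrm{Var}_{\rm base}=6,\qquad V(p)=\frac3{p_1}+\frac3{p_2}-2,\qquad\mathrm{Var}_{\rm opt}=10,\qquad\lambda=-4 .$$
For $\epsilon<4$, the inequality in part 3 therefore fails with any nonnegative number in place of $\lambda$.

### 4.2 Why the regret bound needs repair

The regret proof in [2] approximates the second moment of a stochastic gradient by the squared norm of the exact gradient. For linear $F$, these quantities are $3\kappa^2\sum_iA_i^2/p_i^5$ and $\kappa^2\sum_iA_i^2/p_i^4$, so that step fails.

The starting point also matters. Take a linear $F$ with $A_1=A_2>0$, fix $C$, and let the initial $x$ tend to $-\infty$. Since $\mathbb E|h|$ is bounded uniformly in $x$, all $C$ iterates tend to $(\beta,1-\beta)$ in probability. Thus $R$ tends to a positive constant independent of $C$. For large $C$, this constant exceeds the stated bound.

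## 5 Conclusion

The ASEBO variance theorem follows from a covariance inequality and a completed square. Up to the smoothing error, optimal hybrid sampling lowers the variance by exactly $\lambda$. It helps when $\lambda>0$, and it can cost as much as $2\|\nabla F(\theta)\|^2$ otherwise.

## APPENDIX: Proofs of the Theoretical Results

### A.1 Gradient estimators and their variance

*Proof of Lemma 3.1.* Assumption 2 at $\pm g$, and Assumption 1, give respectively
$$|v(g)-\langle a,g\rangle|\le\tfrac{\tau\sigma^2}{6}\|g\|^3,\qquad|v(g)+\langle a,g\rangle|\le2L\|g\|.\tag{2}$$

Let $Y=\langle a,g\rangle g/p_I$. In an orthonormal basis of $\mathcal L_i$ whose first vector is parallel to $a_i$, we read off
$$\mathbb E\big[\langle a,G_i\rangle G_i\big]=a_i,\qquad\mathbb E\big[\langle a,G_i\rangle^2\|G_i\|^2\big]=\big(3+(d_i-1)\big)s_i=A_i.$$
Hence $\operatorname{Var}Y=\Gamma(p)$.

For an integer $k\ge1$, orthogonality and the chi-square moment formula give
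$$\mathbb E\frac{\|g\|^{2k}}{p_I^2}=\sum_i\frac{\mathbb E\|G_i\|^{2k}}{p_i}\le\frac{\mathbb E\|G\|^{2k}}{p_{\min}}=\frac{d(d+2)\cdots(d+2k-2)}{p_{\min}}.$$
Apply Cauchy–Schwarz, then (2) and this bound with $k=4$ and $k=2$:
$$\begin{aligned}
|\operatorname{Var}Z-\operatorname{Var}Y|&=|\operatorname{Cov}(Z-Y,Z+Y)|\le\sqrt{\mathbb E\|Z-Y\|^2\;\mathbb E\|Z+Y\|^2}\\
&\le\frac{\tau\sigma^2}{6}\cdot2L\cdot\frac{\sqrt{105d^4\cdot3d^2}}{p_{\min}}\le\frac{6L\tau\sigma^2d^3}{p_{\min}}.\qquad\blacksquare
\end{aligned}$$

### A.2 Variance reduction via hybrid sampling

*Proof of Theorem 3.2.* Under (1), the error in Lemma 3.1 is below $6\epsilon/1225<\epsilon/200$. This proves part 1.

Since $p_1+p_2=1$,
$$\Gamma(p)=\Delta+\Big(\sqrt{A_1p_2/p_1}-\sqrt{A_2p_1/p_2}\Big)^2.\tag{3}$$
The square vanishes exactly at $p^*$. Together with part 1, this proves part 2.

At $p_i=(d_i+2)/(d+4)$, identity (3) reads $(d+3)\|a\|^2=\Delta+\lambda+2\|a\|^2$. Thus
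$$\Delta=(d+1)\|a\|^2-\lambda.$$
Lemma 3.1 with one subspace puts $\mathrm{Var}_{\rm base}$ within $\epsilon/200$ of $(d+1)\|a\|^2$. Since $\mathrm{Var}_{\rm opt}$ is within $\epsilon/200$ of $\Delta$, part 3 follows. $\blacksquare$

This completes the proof of the main theorem.

### A.3 Regret guarantees

We use the standard potential for exponential weights, with the quadratic bound of Jaakkola–Jordan [4] and Kearns–Saul [5], which we reprove. The second moment is absorbed into the negative part $Q$ of the drift. A related use of $Q$ appears in [10, Lemma 1].

*Proof of Theorem 3.3.* Set
$$M=\sqrt{A_1^2+A_2^2},\quad S=\big(\sqrt{A_1}+\sqrt{A_2}\big)^2,\quad w=\frac1{\beta^2\sqrt C},\quad\delta=7L\tau\sigma^2d^3.$$
Then $M\le S$ and $\alpha=2\beta^4w/M$. Since $p_{\min}\le1/2$, condition (1) gives $\delta<\epsilon/350$.

Let $u$ minimize $\Gamma$ subject to $u_{\min}\ge\beta$, and put
$$f(p)=\sum_i\frac{A_i}{p_i},\qquad Q(p)=\sum_i\frac{A_iu_i}{p_i^2}.$$
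Write $\bar f$ and $\bar Q$ for their expected averages over the $C$ rounds, so that $R=\bar f-f(u)\ge0$.

By convexity, $u_i$ is $p_i^*=\sqrt{A_i/S}$ clipped to $[\beta,1-\beta]$, so $u_i\ge(1-\beta)p_i^*$. Also $A_i\le\sqrt{MS}\,p_i^*$. Consequently
$$A_i\le\frac{\sqrt{MS}}{1-\beta}\,u_i,\qquad\bar f\le\frac{A_1+A_2}{\beta}\le\frac{\sqrt{MS}}\beta.\tag{4}$$

We first prove
$$R\le0.654\,wS+4\delta/\beta^3.\tag{5}$$
If $M<\delta$, this follows from $R\le\bar f\le2M/\beta$. Assume therefore that $\delta\le M$.

**Moments of the feedback.** Let $W_i=(d_i+2)v(G_i)^2$. Multiplying the two bounds in (2) shows that the root-mean-square distance from $W_i$ to $(d_i+2)\langle a,G_i\rangle^2$ is at most
$$2d\cdot\tfrac13L\tau\sigma^2\sqrt{105}\,d^2\le\delta.$$
The latter variable has mean $A_i$ and second moment $3A_i^2$. Hence
$$|\mathbb EW_i-A_i|\le\delta,\qquad\mathbb EW_i^2\le(\sqrt3A_i+\delta)^2\le3A_i^2+5\delta M.\tag{6}$$

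**The potential.** Write $u_1=\beta+\kappa r$ with $r\in[0,1]$, and let $\Phi(x)=\log(1+e^x)-rx$. Then $\Phi\ge0$ and $\Phi(0)=\log2$.

The even function $\log(1+e^x)-x/2$ has derivative $\tanh(x/2)/(4x)$ with respect to $x^2$. This derivative decreases in $|x|$ and is at most $1/(4m)$, where $m=\max(2,|x|)$. The function is therefore concave in $x^2$, and its tangent-line bound gives
$$\Phi(x+h)-\Phi(x)\le(q_1-r)h+\frac{h^2}{4m}.\tag{7}$$

**One round.** Condition on $x$. Since $\kappa(q_1-r)=p_1-u_1=-(p_2-u_2)$, the first bound in (6) gives
$$\mathbb E[(q_1-r)h]=\alpha\sum_i\frac{(p_i-u_i)\,\mathbb EW_i}{p_i^2}\le\alpha\Big(f(p)-Q(p)+\frac{\delta}{\beta^3}\Big).\tag{8}$$

For the quadratic term, use $\kappa+2\beta=1$ and Cauchy–Schwarz to get
$$\frac{1-\beta}{\kappa^2}\cdot\frac{p_i^3}{\beta^3}\ge\Big(1+\frac{3\beta}\kappa\Big)\Big(1+\frac{3\kappa q_i}\beta\Big)\ge(1+3\sqrt{q_i})^2.$$
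Since $q_i\ge e^{-|x|}/2$,
$$m(1+3\sqrt{q_i})^2\ge|x|+6\sqrt2\,e^{-|x|/2}\ge2+\log18>4.89,$$
where the middle expression is smallest at $|x|=\log18$. These two bounds and (4) give
$$\frac{\kappa^2A_i}{m\,p_i^3}\le\frac{\sqrt{MS}\,u_i}{4.89\,\beta^3}.$$
Put $\eta=0.307\,\beta w\sqrt{S/M}$. Using (6), $\alpha M\le2\beta^2$ and $1.5/4.89<0.307$, we obtain
$$\frac{\mathbb Eh^2}{4m}=\frac{\alpha^2\kappa^2}{4m}\sum_i\frac{\mathbb EW_i^2}{p_i^5}\le\alpha\Big(\eta\,Q(p)+\frac{3\delta}{\beta^3}\Big).\tag{9}$$

**Summing the rounds.** Telescoping (7) and inserting (8) and (9) gives
$$(1-\eta)\bar Q\le\bar f+b,\qquad b:=\frac{\log2}{\alpha C}+\frac{4\delta}{\beta^3}\le0.347\,wS+\frac{4\delta}{\beta^3}.$$
Cauchy–Schwarz gives $f(p)^2\le f(u)Q(p)$, so $\bar f^{\,2}\le f(u)\bar Q$ by Jensen's inequality. For $\eta<1$, it follows that
$$(1-\eta)\bar f\le f(u)\,(1+b/\bar f)\le f(u)+b.$$
For $\eta\ge1$, the same conclusion is trivial. Thus $R\le\eta\bar f+b$. By (4), $\eta\bar f\le0.307\,wS$, which proves (5).

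**Passing to the actual variance.** The mean of $Z$ does not depend on $p$, and its second moment is a nonnegative combination of $1/p_1$ and $1/p_2$. Hence $V$ is convex.

Let $c=(\frac12,\frac12)$ and $p'=\frac{159}{160}p^\circ+\frac1{160}c$, so that $p'_{\min}\ge1/320$. We have $\Gamma(c)\le2S$. We also have $\Gamma(p')\ge\Delta\ge2S/3$, because $S\ge A_1+A_2\ge3\|a\|^2$. Convexity, $V\ge0$ and Lemma 3.1 now give
$$V(p^\circ)\ge V(p')-\frac{V(c)}{160}\ge\frac{2S}3-320\delta-\frac{2S+2\delta}{160}\ge0.654\,S-\epsilon.$$
Substituting into (5) yields
$$R\le wV(p^\circ)+w\epsilon+\frac{4\delta}{\beta^3}\le\frac{V(p^\circ)}{\beta^2\sqrt C}+\frac1C.\qquad\blacksquare$$
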